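\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Sharp thresholds for continua of Cournot-Nash equilibria in the quadratic case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
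We consider games with a continuum of players, a quadratic transport cost, a bounded continuous density of types, a compact convex action set and a monotone (possibly zero) congestion term. The interaction is $L$-Lipschitz from the $1$-Wasserstein distance to the Lipschitz seminorm, and need not be convex or derive from a potential. We prove that a bi-Lipschitz $k$-parameter family of Cournot-Nash equilibria can exist only if $\Lambda L\geq\theta_k$, and we construct one, without congestion, whenever $\Lambda L>\theta_k$. Here $\Lambda$ depends only on the types and the action set, and $\theta_k\sim\sqrt k$ is the least $1$-summing constant of a norm on $\R^k$. In dimension one, we also show that $\Lambda L=2$ is the threshold for a uniform bound on the Hausdorff dimension of the set of equilibria.
\end{abstract}

\section{Introduction}

Models with a continuum of agents go back to Aumann~\cite{Aumann}, Schmeidler~\cite{Schmeidler} and Mas-Colell~\cite{MasColell}. In Mas-Colell's formulation, agents have types $x\in X$, distributed according to a given measure $\mu$. They pick actions $y\in Y$ and pay a cost which involves the distribution $\nu$ of all the actions. A Cournot-Nash equilibrium is a joint law of types and actions under which almost nobody regrets her choice.
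\smallskip

When the externalities are repulsive, the monotonicity argument of Lasry and Lions~\cite{LL} gives uniqueness. Attractive effects can make expectations self-fulfilling. If shopkeepers like to be close to one another, for instance, the location of the shopping district may be undetermined, and the equilibria then form a continuum. With a more intricate interaction, many features of $\nu$ might be undetermined at once. We ask how many, for an interaction of given strength.
\smallskip

Blanchet and Carlier treated potential games in~\cite{BCpot} and the non-potential case in~\cite{BC}. For the quadratic cost they showed that best-reply iteration is a contraction when the externality is smooth, uniformly convex and depends weakly on $\nu$ \cite[Theorem~5.1, Corollary~5.2]{BC}. For general interactions with congestion they proved existence \cite[Theorem~6.2]{BC}. The contraction argument has since been extended, still under convexity assumptions, to unequal dimensions by Nenna and Pass~\cite{NP} and to dynamic games by Backhoff-Veraguas and Zhang~\cite{BZ}. Examples of non-uniqueness are known: see~\cite{HL} for mean field games and \cite[Remark~2.3]{DPS} for a segment of equilibria in a game with two actions. We know of no earlier bound on the dimension of the set of equilibria in terms of the strength of the interaction.
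\smallskip

We find how far the smallness condition of~\cite{BC} can be pushed once convexity is dropped, and what happens beyond that point. Under the assumptions of Section~\ref{setting}, which include a quadratic cost, the answer depends on a single number $\Lambda L$. Here $L$ is the Lipschitz constant of the interaction and $\Lambda$ is determined by $\mu$ and $Y$; for instance $\Lambda=d$ if $\mu$ is uniform on $Y\subset\R^d$. A bi-Lipschitz $k$-parameter family of equilibria is impossible if $\Lambda L<\theta_k$, and occurs in some game if $\Lambda L>\theta_k$. The numbers $\theta_k$ do not depend on $d$, $\mu$ or $Y$. They are classical constants of Banach space theory:
\[
\theta_1=1,\quad \theta_2=\frac32,\quad \theta_3=\frac{3(\sqrt5-1)}{2},\quad \theta_7=\frac{14}{5},\quad \theta_{23}=\frac{69}{14},\quad \theta_k\sim\sqrt k .
\]
The largest possible number of parameters is thus at most $(\Lambda L)^2$, and is equivalent to $(\Lambda L)^2$ as $L\to\infty$. The impossibility result allows for congestion. The matching examples, for general $\mu$ and $Y$, have no congestion and their interaction is a Lipschitz function of finitely many moments of $\nu$. We do not decide the borderline case $\Lambda L=\theta_k$.
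\smallskip

Section~\ref{setting} describes the model. In Section~\ref{bestreply} we study the sensitivity of best replies and obtain a contraction for $\Lambda L<1$. Section~\ref{lower} contains the lower bound on $L$, Section~\ref{constants} collects known facts about $\theta_k$, and Section~\ref{examples} contains the examples. Section~\ref{dimone} deals with the whole set of equilibria in dimension one. Its Hausdorff dimension is at most $(\Lambda L)^2$ for smooth pairwise interactions. For general interactions it is bounded when $\Lambda L<2$ and can be arbitrarily large when $\Lambda L>2$.
\smallskip

{\bf Notations:} We write $\PP(Y)$ for the probability measures on $Y$, $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, and $\W_c(\mu,\nu)$ for the minimum of $\int c\dd\gamma$ over $\Pi(\mu,\nu)$. The Lipschitz constant of $h$ on $Y$ is $\Lip(h)$. The space $\PP(Y)$ always carries the distance
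\[
\W_1(\nu,\nu'):=\sup\Big\{\int_Y h\dd(\nu-\nu')\;:\;\Lip(h)\leq1\Big\}.
\]
The Lebesgue measure of a set $A$ is $|A|$. On $\R^m$, $\|t\|_1=\sum_j|t_j|$ and $\|t\|_\infty=\max_j|t_j|$.

\section{The quadratic case: assumptions and definitions}\label{setting}

The following assumptions are in force in the whole article.
\begin{itemize}
\item $X=\overline\Omega$ with $\Omega\subset\R^d$ open and bounded, and $\mu=\rho\,\mathbf 1_\Omega\dd x$ is a probability measure with $\rho$ bounded and continuous on $\Omega$.
\item $Y\subset\R^d$ is compact, convex and has non-empty interior.
\item An agent of type $x$ who plays $y$ pays $c(x,y)+\V[\nu](y)$, where
\[
c(x,y):=\tfrac12|x-y|^2,\qquad \V[\nu](y):=f(\nu(y))+\I[\nu](y).
\]
\item Either $f\equiv0$, or $f\in\C^1(0,\infty)$ is non-decreasing, integrable near $0$ and tends to $+\infty$ at infinity. In the second case $\nu(y)$ is the Lebesgue density of $\nu$ and $f(0):=f(0^+)$. This covers $f(t)=\log t$ and $f(t)=t^\alpha$, $\alpha>0$.
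\item The interaction $\I:\PP(Y)\to\C(Y)$ has \emph{strength at most $L$}:
\begin{equation}\label{strength}
\Lip(\I[\nu]-\I[\nu'])\leq L\,\W_1(\nu,\nu')\qquad\mbox{for all }\nu,\nu'\in\PP(Y).
\end{equation}
\end{itemize}
A \emph{pairwise} interaction is one of the form
\begin{equation}\label{pairwise}
\I[\nu](y)=V_0(y)+\int_Y\phi(y,z)\dd\nu(z),\qquad V_0\in\C(Y).
\end{equation}
If $\phi$ is $\C^2$, it satisfies~\eqref{strength} with $L=\sup\|D_yD_z\phi\|$, whatever $V_0$ is.

Let $\Psi(t):=\int_0^tf$. If $f\equiv0$ we put $\E\equiv0$. Otherwise $\E(\nu):=\int_Y\Psi(\nu(y))\dd y$ for absolutely continuous $\nu$, and $\E(\nu):=+\infty$ for the other measures.

\begin{defi}[Cournot-Nash equilibrium, after~\cite{BC}]
A plan $\gamma\in\Pi(\mu,\nu)$ with $\E(\nu)<\infty$ is an equilibrium if, for some $\varphi\in\C(X)$, the inequality $c(x,y)+\V[\nu](y)\geq\varphi(x)$ holds for all $x$ and a.e.\ $y$, and is an equality $\gamma$-a.e.
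\end{defi}

Such a plan is optimal for $\W_c(\mu,\nu)$, so by Brenier's theorem it is determined by $\nu$. We therefore call $\nu$ itself an equilibrium, and denote by $\Eq\subset\PP(Y)$ the set of equilibria.

The data $\mu$ and $Y$ will enter only through the constant
\begin{equation}\label{Lambda}
\Lambda:=\sup\Big\{\int_X\Delta w\dd\mu\;:\;w\in\C^2(\R^d)\mbox{ convex},\ \nabla w(\R^d)\subset Y\Big\}>0.
\end{equation}
If $Y$ lies in a ball of radius $R$, the divergence theorem bounds $\Lambda$ by $R\|\rho\|_\infty$ times the perimeter of the convex hull of $X$. Two cases are explicit.
\begin{itemize}
\item If $d=1$, then $w''$ is any non-negative continuous function with integral at most $|Y|$, so that $\Lambda=\|\rho\|_\infty|Y|$.
\item If $\mu$ is uniform on $X=Y$, then $\Lambda=d$. Indeed, the outer normal component of $\nabla w(x)-x$ is non-positive on $\partial Y$, which gives $\Lambda\leq d$. This value is approached by mollifying $x\mapsto\max_{y\in Y}(x\cdot y-|y|^2/2)$.
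\end{itemize}

\section{Best replies: contraction without convexity}\label{bestreply}

Set $\J:=\W_c(\mu,\cdot)+\E$, which is convex and weakly-$*$ lower semi-continuous. For $g\in\C(Y)$ consider
\begin{equation}\label{K}
\K(g):=\max_{\nu\in\PP(Y)}\Big\{\int_Yg\dd\nu-\J(\nu)\Big\}.
\end{equation}

\begin{lem}[Equilibria are best replies]\label{eqbr}
If $\nu\in\Eq$, then $\nu$ solves~\eqref{K} for $g=-\I[\nu]$.
\end{lem}

\begin{proof}
Let $\psi(y):=\min_x\{c(x,y)-\varphi(x)\}$. The equilibrium conditions give $\varphi(x)+\psi(y)=c(x,y)$ $\gamma$-a.e., and $f(\nu)\geq g-\psi$ a.e., with equality $\nu$-a.e. If $f\equiv0$, the inequality holds everywhere by continuity. For $\eta\in\PP(Y)$ with $\E(\eta)<\infty$, these facts and the convexity of $\Psi$ yield
\[
\W_c(\mu,\eta)-\W_c(\mu,\nu)\geq\int\psi\dd(\eta-\nu),\qquad
\E(\eta)-\E(\nu)\geq\int(g-\psi)\dd(\eta-\nu).
\]
It remains to add the two inequalities.
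\end{proof}

The next lemma says that, after a discretisation, the Hessian of $\K$ is a graph Laplacian whose suitably measured mass is at most $\Lambda$. Without congestion, the Laplacian form of the Hessian is familiar from semi-discrete transport~\cite{KMT} and from Chatterjee's proof of the Sudakov-Fernique inequality~\cite{Chatterjee}. Entropic smoothing was applied to Cournot-Nash equilibria in~\cite{BCN}. The matrix argument which handles congestion is the Kron reduction of network theory, see~\cite{DB}.

Given distinct points $y_1,\dots,y_N$ of $Y$, we identify a function $u$ with the vector $(u(y_i))_i$ and write $\nabla_{ij}u:=(u_i-u_j)/|y_i-y_j|$. Let $\Sigma$ be the simplex of probability vectors in $\R^N$.

\begin{lem}[Structure of the Hessian]\label{hessian}
For every $n\geq1$ there are distinct points $y_1,\dots,y_N\in Y$ and a convex function $K_n\in\C^2(\R^N)$, with $\nabla K_n\in\Sigma$, such that:
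\begin{itemize}
\item[(i)] for every $q\in\R^N$ there are weights $\alpha_{ij}(q)\geq0$ with
\[
D^2K_n(q)[u,u']=\sum_{i<j}\alpha_{ij}(q)\,\nabla_{ij}u\,\nabla_{ij}u',\qquad\sum_{i<j}\alpha_{ij}(q)\leq\Lambda;
\]
\item[(ii)] $K_n(g)\to\K(g)$ as $n\to\infty$, for every $g\in\C(Y)$.
\end{itemize}
\end{lem}

\begin{proof}
Partition $Y$ into Borel sets $Y_1,\dots,Y_N$ of positive measure and diameter at most $1/n$. Pick $y_i\in Y_i$ and $\eps>0$ with $\eps\log N\leq1/n$. Define
\begin{align*}
S(q)&:=\eps\int_X\log\sum_ie^{(q_i-c(x,y_i))/\eps}\dd\mu(x),\\
K_n(q)&:=\max_{p\in\Sigma}\Big\{q\cdot p-S^*(p)-\sum_i|Y_i|\,\Psi(p_i/|Y_i|)\Big\},
\end{align*}
where $S^*$ is the Legendre transform of $S$.

\emph{Convergence.} The function $S$ is within $1/n$ of $q\mapsto\int\max_i(q_i-c(x,y_i))\dd\mu$. By Kantorovich duality, $S^*$ is therefore infinite outside $\Sigma$, and within $1/n$ of $\W_c(\mu,\sum p_i\delta_{y_i})$ on $\Sigma$. To $\nu\in\PP(Y)$ associate $p_i=\nu(Y_i)$; by Jensen's inequality this does not increase the congestion term. To $p\in\Sigma$ associate the density $\sum p_i\mathbf 1_{Y_i}/|Y_i|$; this preserves the congestion term. Both operations move mass by at most $1/n$, so (ii) follows from the uniform continuity of $c$ and $g$.

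\emph{The Hessian of $S$.} Call a symmetric matrix $H$ a Laplacian if its rows sum to zero and its off-diagonal entries are non-positive. Then $H[u,u']=\sum_{i<j}\alpha_{ij}\nabla_{ij}u\nabla_{ij}u'$ with $\alpha_{ij}=-H_{ij}|y_i-y_j|^2\geq0$. Its mass is
\begin{equation}\label{mass}
\sum_{i<j}\alpha_{ij}=\sum_{l=1}^dH[y^l,y^l],
\end{equation}
where $y^1,\dots,y^d$ are the coordinate functions. Let $\pi(x)\in\Sigma$ be proportional to $(e^{(q_i-c(x,y_i))/\eps})_i$. Differentiating twice gives
\[
\nabla S(q)=\int_X\pi\dd\mu,\qquad D^2S(q)[u,u]=\frac1\eps\sum_{i<j}(u_i-u_j)^2\int_X\pi_i\pi_j\dd\mu .
\]
The convex function $w(x):=\eps\log\sum_ie^{(q_i+x\cdot y_i-|y_i|^2/2)/\eps}$ satisfies
\[
\nabla w=\sum_i\pi_iy_i\in Y,\qquad\Delta w=\frac1\eps\sum_{i<j}\pi_i\pi_j|y_i-y_j|^2 .
\]
Hence $D^2S(q)$ is a Laplacian of mass $\int\Delta w\dd\mu\leq\Lambda$.

\emph{The Hessian of $K_n$.} The entries of $\nabla S$ are positive, so $S^*$ has no subgradient at a point of the relative boundary of $\Sigma$. Its derivative at such a point, towards the centre of $\Sigma$, is thus $-\infty$ \cite[Theorem~23.3]{Rock}. Since $\Psi$ is convex and finite on $[0,\infty)$, any maximiser $p$ in the definition of $K_n(q)$ has positive entries. Maximisers are then characterised by
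\[
p=\nabla S\big(q-(f(p_i/|Y_i|))_i\big).
\]
Let $H$ be $D^2S$ evaluated at this argument, and $D$ the diagonal matrix with entries $f'(p_i/|Y_i|)/|Y_i|\geq0$. Both are positive semi-definite, so $I+HD$ is invertible. The implicit function theorem gives a local $\C^1$ branch of maximisers $p(q)$. These are subgradients of the convex function $K_n$. Therefore $K_n$ is $\C^2$, $\nabla K_n=p$, and $D^2K_n=(I+HD)^{-1}H$.

If $D$ is invertible and $P:=H+D^{-1}$, then
\[
(I+HD)^{-1}H=D^{-1}-D^{-1}P^{-1}D^{-1}=H-HP^{-1}H .
\]
The matrix $P$ is positive definite with non-positive off-diagonal entries, so $P^{-1}$ has non-negative entries. By the middle expression, $(I+HD)^{-1}H$ has non-positive off-diagonal entries. By the last one, it is symmetric, vanishes on constants and is at most $H$ as a quadratic form. These properties extend to singular $D$ by continuity. So $D^2K_n$ is a Laplacian, and by~\eqref{mass} its mass does not exceed that of $H$.
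\end{proof}

We put $B_n(g):=\sum_i\partial_iK_n(g)\,\delta_{y_i}\in\PP(Y)$.

\begin{thm}[Lipschitz continuity of the best reply]\label{contraction}
For every $g\in\C(Y)$, problem~\eqref{K} has a unique solution $B(g)$, and $B_n(g)\to B(g)$. Moreover
\begin{equation}\label{lipB}
\W_1(B(g),B(g'))\leq\Lambda\Lip(g-g').
\end{equation}
If $\Lambda L<1$, the map $T\nu:=B(-\I[\nu])$ is therefore a contraction of $\PP(Y)$, and its fixed point is the only possible equilibrium.
\end{thm}

\begin{proof}
Let $\Lip(h)\leq1$. By Lemma~\ref{hessian}, the second derivative of $t\mapsto K_n(g+th)$ lies in $[0,\Lambda]$. So the limit $t\mapsto\K(g+th)$ is differentiable and the derivatives converge. If $\nu$ solves~\eqref{K}, then $\int h\dd\nu$ is a subgradient of this limit at $0$, whence $\int h\dd\nu=\lim\int h\dd B_n(g)$. This proves uniqueness and convergence. Integrating Lemma~\ref{hessian}(i) along the segment from $g'$ to $g$ gives $\int h\dd(B_n(g)-B_n(g'))\leq\Lambda\Lip(g-g')$, and~\eqref{lipB} follows. The last claim comes from~\eqref{strength} and Lemma~\ref{eqbr}.
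\end{proof}

When $f\equiv0$, $B(g)$ is the distribution of the actions obtained when each agent minimises $c(x,\cdot)-g$, and $T$ is the best-reply map of \cite[Section~5]{BC}. With congestion, $T$ is the map to which Schauder's theorem is applied in \cite[Theorem~6.2]{BC}. Theorem~\ref{contraction} shows that \cite[Corollary~5.2]{BC} needs neither convexity nor smoothness of $V_0$. It does not contain \cite[Theorem~5.1]{BC}, where convexity and a bound on the Hessian allow the gradient of $\I[\nu]-\I[\nu']$ to be measured in $L^1$.

\section{Families of equilibria: a lower bound on the interaction}\label{lower}

\begin{defi}[Family of equilibria]
A \emph{$k$-parameter family of equilibria} is a map $s\mapsto\nu_s$ from an open ball $U\subset\R^k$ to $\Eq$ such that, for some $C>0$,
\[
C^{-1}|s-s'|\leq\W_1(\nu_s,\nu_{s'})\leq C|s-s'|\qquad\mbox{for all }s,s'\in U.
\]
\end{defi}

The $1$-summing constant $\pi_1(\|\cdot\|)$ of a norm on $\R^k$ is the least $A$ such that
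\[
\sum_l\|v_l\|\leq A\max_\pm\Big\|\sum_l\pm v_l\Big\|
\]
for all finite families of vectors, the maximum being over all choices of signs. We define
\[
\theta_k:=\inf\{\pi_1(\|\cdot\|)\;:\;\|\cdot\|\mbox{ a norm on }\R^k\}.
\]

\begin{thm}[Lower bound on the strength of the interaction]\label{main}
Under the assumptions of Section~\ref{setting}, if there is a $k$-parameter family of equilibria, then $\Lambda L\geq\theta_k$.
\end{thm}

\begin{proof}
We use Kirchheim's theorem on Lipschitz maps from $\R^k$ into a metric space~\cite{Kirchheim}: for a.e.\ $s\in U$, the limit
\[
\|v\|_s:=\lim_{t\to0}\frac{\W_1(\nu_{s+tv},\nu_s)}{|t|}
\]
exists for all $v\in\R^k$ and is a seminorm in $v$. Here it is a norm, because $\|v\|_s\geq|v|/C$. We shall prove that $\pi_1(\|\cdot\|_s)\leq\Lambda L$ for a.e.\ $s$.

Fix $y_0\in Y$ and let $g_s:=\I[\nu_s](y_0)-\I[\nu_s]$, so that $\nu_s=B(g_s)$. Fix $n$, and let $y_1,\dots,y_N$ be as in Lemma~\ref{hessian}. By~\eqref{strength}, $s\mapsto(g_s(y_i))_i$ is Lipschitz, hence differentiable a.e., and for a.e.\ $s$ the linear forms $\xi_{ij}^s(v):=\nabla_{ij}\partial_vg_s$ satisfy
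\[
|\xi_{ij}^s(v)|\leq L\|v\|_s\qquad\mbox{for all }v\in\R^k.
\]
Put $\Phi_n(s,v):=\sum_{i<j}\alpha_{ij}(g_s)|\xi_{ij}^s(v)|$, which is at most $\Lambda LC|v|$. Let $(v_l)$ be a finite family in $\R^k$. For each pair $i<j$ there are signs such that $\sum_l|\xi^s_{ij}(v_l)|=\xi^s_{ij}(\sum_l\pm v_l)$. The weights $\alpha_{ij}(g_s)$ do not depend on the direction $v_l$, so
\begin{equation}\label{sumPhi}
\sum_l\Phi_n(s,v_l)\leq\Lambda L\max_\pm\Big\|\sum_l\pm v_l\Big\|_s\qquad\mbox{for a.e.\ }s.
\end{equation}

On the other hand, if $\Lip(h)\leq1$, the chain rule and Lemma~\ref{hessian}(i) give $|\partial_v\int h\dd B_n(g_s)|\leq\Phi_n(s,v)$. For fixed $v$ and $t>0$, and a.e.\ $s$ with $[s,s+tv]\subset U$, it follows that
\[
\W_1(B_n(g_{s+tv}),B_n(g_s))\leq\int_0^t\Phi_n(s+rv,v)\dd r .
\]
Let $\chi\in\C_c^\infty(U)$ be non-negative and let $t$ be small. Multiply by $\chi(s)/t$, integrate in $s$, shift the variable by $rv$, and sum over $v=v_l$. Using~\eqref{sumPhi} we obtain
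\[
\sum_l\int_U\chi\,\frac{\W_1(B_n(g_{s+tv_l}),B_n(g_s))}{t}\dd s\leq\Lambda L\int_U\chi\max_\pm\Big\|\sum_l\pm v_l\Big\|_s\dd s+O(t).
\]
The error comes from replacing $\chi(s-rv_l)$ by $\chi(s)$. It is uniform in $n$, since $\Phi_n$ is uniformly bounded. Let $n\to\infty$ and then $t\to0$, using Theorem~\ref{contraction} and dominated convergence. As $\chi$ is arbitrary,
\[
\sum_l\|v_l\|_s\leq\Lambda L\max_\pm\Big\|\sum_l\pm v_l\Big\|_s\qquad\mbox{for a.e.\ }s.
\]
Outside a single null set this holds for all finite families of rational vectors, hence for all finite families.
\end{proof}

\section{The constants $\theta_k$: connexion with equiangular lines}\label{constants}

The material of this section belongs to the theory of summing norms and projection constants, see K\"onig~\cite{Konig} and K\"onig and Tomczak-Jaegermann~\cite{KTJ}. We claim no novelty for it and derive it in the form we need. Call a set $E\subset\R^m$ \emph{$A$-spread} if
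\[
\|t-t'\|_\infty\leq\frac Am\|t-t'\|_1\qquad\mbox{for all }t,t'\in E.
\]
By the Hahn-Banach theorem applied to each coordinate, a linear subspace $E$ is $A$-spread if and only if there is an $m\times m$ matrix $M$ with
\begin{equation}\label{matrix}
|M_{ij}|\leq A/m\quad\mbox{for all }i,j,\qquad Mu=u\quad\mbox{for all }u\in E.
\end{equation}

\begin{lem}[Spread subspaces]\label{spread}
The constant $\theta_k$ is the infimum of the numbers $A$ for which some $\R^m$ has an $A$-spread subspace of dimension $k$.
\end{lem}

\begin{proof}
If $E$ is an $A$-spread subspace and $u^l\in E$, then
\[
\sum_l\|u^l\|_\infty\leq\frac Am\sum_j\sum_l|u^l_j|\leq A\max_\pm\Big\|\sum_l\pm u^l\Big\|_\infty ,
\]
so $\theta_k\leq A$. Conversely, let $A>\pi_1(\|\cdot\|)$. Pietsch's domination theorem~\cite{Pietsch} provides a probability measure $\eta$ on the dual unit ball such that $\|v\|\leq\pi_1(\|\cdot\|)\int|\xi(v)|\dd\eta(\xi)$ for all $v$. Approximate $\eta$ weakly by measures $\frac1m\sum_j\delta_{\xi_j}$. The integrals converge uniformly for $v$ in the unit sphere, so eventually $\max_j|\xi_j(v)|\leq\|v\|\leq\frac Am\sum_j|\xi_j(v)|$. The range of $v\mapsto(\xi_j(v))_j$ is the required subspace.
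\end{proof}

\begin{prop}[Values of $\theta_k$]\label{values}
For every $k\geq1$,
\[
\theta_k\geq\frac{k(k+1)}{2+(k-1)\sqrt{k+2}}\geq\sqrt k .
\]
The first inequality is an equality for $k\in\{1,2,3,7,23\}$, and $\theta_k/\sqrt k\to1$ as $k\to\infty$.
\end{prop}

\begin{proof}
Clearly $\theta_1=1$, and the second inequality follows from the concavity of the square root. Let $k\geq2$. An inequality of Bukh and Cox~\cite{BukhCox}, in the form given by Der\k{e}gowska and Lewandowska \cite[Theorem~2.1]{DL}, states that an orthogonal projection $P$ of rank $k$ in $\R^m$ satisfies
\[
\frac1m\sum_{i,j}|P_{ij}|\leq\frac{2+(k-1)\sqrt{k+2}}{k+1}.
\]
If $P$ projects onto $E$ and~\eqref{matrix} holds, then $k=\mathrm{tr}(MP)\leq\frac Am\sum|P_{ij}|$. This gives the lower bound.

Consider now an equiangular tight frame: $m$ unit vectors of $\R^k$ whose Gram matrix has off-diagonal entries $\pm a$ and equals $\frac mkP$, with $P$ an orthogonal projection of rank $k$. The matrix $I+(\frac mkP-I)/a$ has entries $\pm1$ and acts on the range of $P$ as a scalar. By~\eqref{matrix},
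\[
\theta_k\leq\frac{m}{1+(m/k-1)/a}.
\]
Such frames exist with $m=k(k+1)/2$ and $a=(k+2)^{-1/2}$ for $k=2,3,7,23$, see~\cite{LS}, which gives the equality cases. They also exist with $(k,m,a)=(p^2-p+1,\,p^3+1,\,1/p)$ for every odd prime $p$, see~\cite{LS,Taylor}, so that $\theta_{p^2-p+1}<p$. Since $\theta_k$ is non-decreasing by Lemma~\ref{spread} and the ratio of consecutive primes tends to $1$, we get $\theta_k\leq(1+o(1))\sqrt k$.
\end{proof}

For instance, the plane $u_1+u_2+u_3=0$ of $\R^3$ is $\frac32$-spread.

\section{Optimality: examples by checkerboards}\label{examples}

In the constructions of this section, $f\equiv0$. We build an external potential whose wells form small cubic lattices, and we subsidise every other well. Any agent who hesitates between two neighbouring wells then reacts to the subsidy. This recovers almost all of the constant $\Lambda$, and allows us to share it among independent groups of agents.

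\begin{prop}[Independent responses]\label{checker}
Let $f\equiv0$, $0<\Lambda'<\Lambda$ and $m\geq1$. There are Lipschitz functions $g_0,h_1,\dots,h_m$ on $Y$, a number $\tau>0$ and functions $r_j:[-\tau,\tau]\to\R$ such that, with $g_t:=g_0+\sum_jt_jh_j$:
\begin{itemize}
\item[(i)] $\Lip(\sum_jt_jh_j)\leq\|t\|_\infty$ for all $t\in\R^m$;
\item[(ii)] $\int h_j\dd B(g_t)=r_j(t_j)$ whenever $\|t\|_\infty\leq\tau$;
\item[(iii)] $r_j(\sigma')-r_j(\sigma)\geq\frac{\Lambda'}{m}(\sigma'-\sigma)$ for $-\tau\leq\sigma<\sigma'\leq\tau$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: a locally quadratic competitor.} Take $w$ admissible in~\eqref{Lambda} with $\int\Delta w\dd\mu>\Lambda'$. Choose a ball of centre $y_0$ and radius $2\kappa$ inside $Y$, and average $w$ with $y_0\cdot x+\kappa\sqrt{1+|x|^2}$, giving the latter a small weight. We may thus assume that $D^2w>0$ and that $\nabla w$ stays at a positive distance from $\partial Y$.

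Consider the closed cubes of a grid of mesh $\eps$ which lie in $\Omega$, and let $Q_a$ be the concentric open cubes of side $(1-\eta)\eps$. Let $w_a$ be the second-order Taylor polynomial of $w$ at the centre of $Q_a$. Let $\chi_a$ be a rescaled copy of a fixed cut-off function, equal to $1$ on $Q_a$ and supported inside the grid cube. For fixed $\eta$, the function $\sum_a\chi_a(w_a-w)$ tends to $0$ in $\C^2$ as $\eps\to0$, because $D^2w$ is uniformly continuous on $X$. We add it to $w$, taking first $\eta$ and then $\eps$ small. The new $w$ is admissible, satisfies $D^2w>0$, is quadratic on each $Q_a$, and $\int_{\cup Q_a}\Delta w\dd\mu>\Lambda'$. As $\mu$ has no atoms, there are disjoint compact sets $R_1,\dots,R_m\subset\bigcup_aQ_a$ with
\begin{equation}\label{Rj}
\int_{R_j}\Delta w\dd\mu>\Lambda'/m .
\end{equation}

\emph{Step 2: the wells.} Let $\delta>0$ be small. In each cube $Q_a$ we use coordinates in an orthonormal eigenbasis $(e_i)$ of $D^2w$, with eigenvalues $\lambda_i$, and we put $\ell_i:=\delta/\lambda_i$. A \emph{site} is a point $\xi=\sum_ik_i\ell_ie_i$ of $Q_a$ with integer $k_i$. It is \emph{black} if $\sum k_i$ is even and \emph{white} otherwise. Its \emph{box} is $C_\xi:=\{x:|x_i-\xi_i|\leq\ell_i/2\mbox{ for all }i\}$. Let $\Gamma$ be the finite set of all sites, and $\Gamma_j$ the set of black sites within distance $\sqrt\delta$ of $R_j$. Put $Z:=\nabla w(\Gamma)\subset Y$ and $Z_j:=\nabla w(\Gamma_j)$.

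The map $\nabla w$ is continuous and injective, and it sends the sites of each cube into a cubic lattice of mesh $\delta$. So for small $\delta$, each point of $Z_j$ is at distance at least $\delta$ from the other points of $Z$, and the sets $Z_j$ are more than $2\delta$ apart. The functions
\[
h_j(y):=(\delta-\dist(y,Z_j))_+
\]
are then $1$-Lipschitz with disjoint supports, which gives (i). On $Z$ we have $h_j=\delta\mathbf 1_{Z_j}$.

To define $g_0$, take a Lipschitz function equal to $|z|^2/2-w^*(z)$ on $Z$ and subtract a multiple of $\dist(\cdot,Z)$. If the multiple is large, all minimisers of $c(x,\cdot)-g_t$ lie in $Z$ for $x\in X$ and $\|t\|_\infty\leq1$. Up to a term depending only on $x$, the cost of the action $\nabla w(\xi)$ is
\[
b(x,\xi)-\delta\sum_jt_j\mathbf 1_{\Gamma_j}(\xi),\qquad b(x,\xi):=w(x)-w(\xi)-\nabla w(\xi)\cdot(x-\xi).
\]
We say that $x$ chooses the site which minimises this cost. Ties occur only on finitely many hyperplanes, which we ignore.

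\emph{Step 3: independence.} Let $\|t\|_\infty\leq\tau$, where $\tau$ is less than a third of every $\ell_i$. If $x$ and $\xi$ lie in the same cube, then $b(x,\xi)=\frac12\sum_i\lambda_i(x_i-\xi_i)^2$. For $\xi\in\Gamma_j$ this gives
\begin{equation}\label{neighbour}
b(x,\xi\pm\ell_ie_i)-b(x,\xi)=\delta\big(\ell_i/2\mp(x_i-\xi_i)\big).
\end{equation}
Both sides are affine in $x$, so the identity holds for all $x$. Thus $x$ prefers $\xi$ to its white neighbour $\xi\pm\ell_ie_i$ exactly when
\begin{equation}\label{prefer}
\pm(x_i-\xi_i)<\ell_i/2+t_j .
\end{equation}
In particular, the agents who choose a site of $\Gamma_j$ lie in the $2\sqrt\delta$-neighbourhood $O_j$ of $R_j$. For small $\delta$ the sets $O_j$ are disjoint. An agent of $O_j$ therefore never chooses in $\Gamma_l$ for $l\neq j$, and her choice depends on $t_j$ only. So the agents who choose in $\Gamma_j$ form a set $A_j(t_j)$ which grows with $t_j$. This proves (ii), with $r_j(\sigma)=\delta\mu(A_j(\sigma))$.

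\emph{Step 4: the size of the response.} Let $-\tau\leq\sigma<\sigma'\leq\tau$. To each $\xi\in\Gamma_j$ and each of its $2d$ neighbours $\xi'=\xi\pm\ell_ie_i$, attach the slab
\[
\big\{x\;:\;\ell_i/2+\sigma<\pm(x_i-\xi_i)<\ell_i/2+\sigma',\quad|x_l-\xi_l|<\ell_l/2-2\tau\ \mbox{ for }l\neq i\big\}.
\]
For $x$ in this slab, every site $\zeta\notin\{\xi,\xi'\}$ satisfies
\[
b(x,\zeta)>\min\{b(x,\xi),b(x,\xi')\}+2\tau\delta .
\]
For a site of the same cube, this follows coordinate by coordinate as in~\eqref{neighbour}. For a site of another cube, the left side is bounded below independently of $\delta$ by strict convexity, while the right side is $O(\delta^2)$. Subsidies differ by at most $2\tau\delta$, so $x$ chooses between $\xi$ and $\xi'$. By~\eqref{prefer}, she chooses $\xi'$ when $t_j=\sigma$ and $\xi$ when $t_j=\sigma'$. The slabs are hence disjoint and contained in $A_j(\sigma')\setminus A_j(\sigma)$. By continuity of $\rho$,
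\begin{equation}\label{slope}
\frac{r_j(\sigma')-r_j(\sigma)}{\sigma'-\sigma}\geq\delta\sum_{\xi\in\Gamma_j}\int_{\partial C_\xi}\rho\dd\mathcal H^{d-1}-o(1)\qquad\mbox{as }\tau\to0,
\end{equation}
uniformly in $\sigma$ and $\sigma'$. Now
\[
\delta\,\mathcal H^{d-1}(\partial C_\xi)=2|C_\xi|\sum_i\delta/\ell_i=2|C_\xi|\,\Delta w(\xi).
\]
The double boxes $C_\xi\cup C_{\xi+\ell_1e_1}$, $\xi\in\Gamma_j$, have volume $2|C_\xi|$ and cover $R_j$, and $\rho$ is uniformly continuous near $R_j$. So the main term in~\eqref{slope} has lower limit at least $\int_{R_j}\Delta w\dd\mu$ as $\delta\to0$. In view of~\eqref{Rj}, (iii) holds if we take first $\delta$ and then $\tau$ small.
\end{proof}

\begin{thm}[Spread sets are sets of equilibria]\label{realise}
Let $\mu$ and $Y$ be as in Section~\ref{setting} and $f\equiv0$. Let $E\subset\R^m$ be bounded and $A$-spread, with $0<A<\Lambda L$. Then there is an interaction of strength at most $L$ for which $\Eq$ contains a bi-Lipschitz copy of $E$.
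\end{thm}

\begin{proof}
Apply Proposition~\ref{checker} with $\Lambda'=A/L$, and rescale $E$ so that $E\subset[-\tau,\tau]^m$. Put $\nu_t:=B(g_t)$ and $\mathbf h(\nu):=(\int h_j\dd\nu)_j$. Property (i), used with $t\in\{-1,1\}^m$, gives $\|\mathbf h(\nu)-\mathbf h(\nu')\|_1\leq\W_1(\nu,\nu')$. Together with (ii), (iii) and~\eqref{lipB}, this yields for $t,t'\in E$
\[
\|t-t'\|_\infty\leq\frac Am\|t-t'\|_1\leq L\|\mathbf h(\nu_t)-\mathbf h(\nu_{t'})\|_1\leq L\,\W_1(\nu_t,\nu_{t'})\leq\Lambda L\|t-t'\|_\infty .
\]
So $t\mapsto\nu_t$ is bi-Lipschitz on $E$, and $\mathbf h(\nu_t)\mapsto t$ is $L$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Extend the latter map coordinate by coordinate, by McShane's formula, to a map $\psi:\R^m\to\R^m$ with the same constant. Define
\[
\I[\nu]:=-g_0-\sum_j\psi_j(\mathbf h(\nu))\,h_j .
\]
By (i), this interaction has strength at most $L$. For $t\in E$ we have $\I[\nu_t]=-g_t$, so $\nu_t$ is an equilibrium, with $\varphi(x)=\min_y\{c(x,y)-g_t(y)\}$.
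\end{proof}

\begin{coro}[The thresholds are sharp]\label{sharp}
Fix $\mu$ and $Y$. Let $k(L)$ be the largest $k$ such that some game satisfying the assumptions of Section~\ref{setting} has a $k$-parameter family of equilibria, with $k(L)=0$ if there is none. Then $k(L)<k$ if $\Lambda L<\theta_k$, and $k(L)\geq k$ if $\Lambda L>\theta_k$. In particular
\[
k(L)\leq(\Lambda L)^2\qquad\mbox{and}\qquad\lim_{L\to\infty}\frac{k(L)}{(\Lambda L)^2}=1 .
\]
\end{coro}

\begin{proof}
The first claim is Theorem~\ref{main}. For the second, apply Theorem~\ref{realise} to a ball in a subspace given by Lemma~\ref{spread}. The rest follows from Proposition~\ref{values}.
\end{proof}

The condition $\Lambda L<1$ of Theorem~\ref{contraction} cannot be improved even for kernels of rank one.

\begin{coro}[Pairwise examples beyond the first threshold]
Let $f\equiv0$ and $\Lambda L>1$. There are two pairwise interactions of strength at most $L$, with Lipschitz $V_0$ and $\phi$, such that the first has at least three equilibria, while the second has a unique equilibrium and a best-reply cycle of length two.
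\end{coro}

\begin{proof}
Apply Proposition~\ref{checker} with $m=1$ and $1/L<\Lambda'<\Lambda$, and write $h=h_1$. The function $r(t):=\int h\dd B(g_t)$ is the derivative of $t\mapsto\K(g_t)$. It is continuous, non-decreasing and bounded on $\R$. Put
\[
\I_\pm[\nu]:=-g_0\mp L\Big(\int h\dd\nu-r(0)\Big)h,\qquad u_\pm(t):=\pm L(r(t)-r(0)).
\]
The best-reply map sends $B(g_t)$ to $B(g_{u_\pm(t)})$, and equilibria are in bijection with the fixed points of $u_\pm$. The functions $u_+$ and $u_-\circ u_-$ are continuous and bounded, vanish at $0$, and have difference quotients larger than $1$ near $0$. Each of them therefore has a positive and a negative fixed point. The non-increasing function $u_-$ has no fixed point other than $0$.
\end{proof}

\section{Dimension one: the whole set of equilibria}\label{dimone}

Theorem~\ref{main} says nothing about fractal sets of equilibria. We can bound their dimension when $d=1$; we have no such bound for $d\geq2$. For $d=1$, write $\bar\rho:=\|\rho\|_\infty$, so that $\Lambda=\bar\rho|Y|$. Let $F_\nu$ be the distribution function of $\nu$, and recall that $\W_1(\nu,\nu')=\|F_\nu-F_{\nu'}\|_{L^1(Y)}$.

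\begin{lem}[Stability of distribution functions]\label{cdf}
Let $d=1$ and let $g,g'\in\C(Y)$ have a Lipschitz difference. Put $\nu=B(g)$, $\nu'=B(g')$ and $G=F_\nu-F_{\nu'}$. Then
\[
\|G\|_{L^2}^2\leq\bar\rho\int_Y(g-g')\dd(\nu-\nu')\qquad\mbox{and}\qquad\|G\|_{L^\infty}\leq\bar\rho\,\Lip(g-g').
\]
\end{lem}

\begin{proof}
The quantile function $Q$ of $\mu$ satisfies $Q(p')-Q(p)\geq(p'-p)/\bar\rho$ for $p<p'$. Let $\Theta$ be a primitive of $Q$. Since the monotone coupling is optimal, Fubini's theorem gives
\[
\W_c(\mu,\nu)=\int_Xc(x,\max Y)\dd\mu(x)+\int_Y\big(\Theta(F_\nu(y))-yF_\nu(y)\big)\dd y .
\]
Hence $\J$ is $\bar\rho^{-1}$-strongly convex as a function of $F_\nu\in L^2(Y)$, and the optimality of $\nu$ implies $\J(\nu')-\J(\nu)\geq\int g\dd(\nu'-\nu)+\|G\|_{L^2}^2/(2\bar\rho)$. Adding the symmetric inequality gives the first estimate.

Let $\kappa>\bar\rho\Lip(g-g')$ and $u:=(G-\kappa)_+$. Then
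\[
F_\nu-u=\min(F_\nu,F_{\nu'}+\kappa)\qquad\mbox{and}\qquad F_{\nu'}+u=\max(F_{\nu'},F_\nu-\kappa)
\]
are the distribution functions of some $\eta,\eta'\in\PP(Y)$, with $\eta+\eta'=\nu+\nu'$. If there is congestion, their densities are those of $\nu$ and $\nu'$, exchanged on $\{G>\kappa\}$. So $\E(\eta)+\E(\eta')=\E(\nu)+\E(\nu')$ in all cases, and
\begin{align*}
\J(\nu)+\J(\nu')-\J(\eta)-\J(\eta')&=\int_Y\int_0^{u(y)}\big(Q(F_{\nu'}+\kappa+p)-Q(F_{\nu'}+p)\big)\dd p\dd y\\
&\geq\frac\kappa{\bar\rho}\int_Yu .
\end{align*}
By the optimality of $\nu$ and $\nu'$, the left side is at most $\int(g-g')\dd(\nu-\eta)\leq\Lip(g-g')\int_Yu$. Thus $u=0$ a.e., that is $G\leq\kappa$. Exchanging $g$ and $g'$ completes the proof.
\end{proof}

\subsection{Pairwise interactions}

\begin{thm}[Pairwise interactions in dimension one]\label{pairthm}
Let $d=1$ and consider interactions of the form~\eqref{pairwise} with $\phi\in\C^2(Y\times Y)$ and $|\partial^2_{yz}\phi|\leq L$.
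\begin{itemize}
\item[(a)] The set $\Eq$ has a bi-Lipschitz embedding into $\R^k$ for some integer $0\leq k\leq(\Lambda L)^2$.
\item[(b)] Let $\mu$ be uniform on $X=Y=[0,1]$, so that $\Lambda=1$, and let $L>\theta_k$. For $f(t)=\kappa t$ with $\kappa\geq0$ small enough, there is such an interaction, with $V_0$ and $\phi$ of class $\C^\infty$, which has a $k$-parameter family of equilibria with smooth positive densities.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $\mathcal A$ be the self-adjoint operator on $L^2(Y)$ whose kernel is the symmetric part of $-\bar\rho\,\partial^2_{yz}\phi$. Its Hilbert-Schmidt norm is at most $\bar\rho L|Y|=\Lambda L$. So the number $k$ of its eigenvalues in $[1,\infty)$, with multiplicity, is at most $(\Lambda L)^2$. The other eigenvalues are at most some $\beta\in[0,1)$. Let $P$ be the projection onto the span of the $k$ corresponding eigenvectors. For $\nu,\nu'\in\Eq$ and $G=F_\nu-F_{\nu'}$, Lemma~\ref{cdf} and two integrations by parts give
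\[
\|G\|_{L^2}^2\leq\langle\mathcal AG,G\rangle\leq\Lambda L\|PG\|_{L^2}^2+\beta\|G\|_{L^2}^2 .
\]
We also have $\langle\mathcal AG,G\rangle\leq\bar\rho L\|G\|_{L^1}^2$. So $\|PG\|_{L^2}$, $\|G\|_{L^2}$ and $\|G\|_{L^1}$ are comparable, and $\nu\mapsto PF_\nu$ is the required embedding.

(b) Choose $A\in(\theta_k,L)$, a subspace $E\subset\R^m$ of dimension $k$ and a matrix $M$ as in~\eqref{matrix}. Fix $\beta\in(A/L,1)$. Take $\chi_1,\dots,\chi_m\in\C_c^\infty(0,1)$ with disjoint supports, $0\leq\chi_j\leq1$ and $\int\chi_j^2=\beta/m$. Set
\[
\omega(y,z):=\frac m\beta\sum_{i,j}M_{ij}\,(\chi_i-\kappa\chi_i'')(y)\,\chi_j(z),\qquad\phi(y,z):=-\int_0^y\!\!\int_0^z\omega,
\]
and $V_0(y):=-\int_0^1\phi(y,z)\dd z$. For small $\kappa$ we have $|\omega|\leq L$. For small $u\in E$, let $G=\sum_ju_j\chi_j$ and let $\nu$ have the positive density $1+G'$. Then
\[
\I[\nu]'(y)=\int_0^1\omega(y,z)G(z)\dd z=G(y)-\kappa G''(y),
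\]
so that $\V[\nu]'=G$. The derivative in $y$ of the cost of type $x$ is thus $y+G(y)-x=F_\nu(y)-x$. Her optimal action is $F_\nu^{-1}(x)$, whose law is $\nu$. Hence $\nu\in\Eq$, and $u\mapsto\nu$ is affine and injective.
\end{proof}

\subsection{General interactions}

Without the pairwise structure there is one more threshold. The counting argument below is that of Plotkin's bound in coding theory~\cite{Plotkin}, and the example uses Hadamard codes.

\begin{thm}[Threshold for the Hausdorff dimension]\label{two}
Under the assumptions of Section~\ref{setting}:
\begin{itemize}
\item[(a)] If $d=1$ and $\Lambda L<2$, the Hausdorff dimension of $\Eq$ is bounded by a constant which depends only on $\Lambda L$.
\item[(b)] If $d\geq1$, $f\equiv0$ and $\Lambda L>2$, there are interactions of strength at most $L$ for which the Hausdorff dimension of $\Eq$ is arbitrarily large.
\end{itemize}
\end{thm}

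\begin{proof}
(a) Choose $q>1$ and an integer $N$ with $\Lambda LqN<2(N-1)$. Suppose that $\nu_1,\dots,\nu_N\in\Eq$ have all their mutual distances in $[r,qr]$ for some $r>0$. By Lemma~\ref{cdf} and~\eqref{strength}, for a.e.\ $y$ the numbers $F_{\nu_i}(y)$ lie in an interval of length $\bar\rho Lqr$. Each point of this interval separates at most $N^2/4$ pairs of them. Therefore
\[
\frac{N(N-1)}2\,r\leq\int_Y\sum_{i<j}|F_{\nu_i}-F_{\nu_j}|\dd y\leq\frac{N^2}4\Lambda Lqr,
\]
which contradicts the choice of $q$ and $N$.

Now take an $r/2$-separated subset of a ball of radius $r$ in $\Eq$. Its mutual distances lie in $[r/2,2r]$, which is covered by $\lceil\log_q4\rceil$ intervals of the form $[r',qr']$. Colour each pair by an interval containing its distance. There is no monochromatic set of $N$ points, so Ramsey's theorem bounds the size of the subset by a number $R$ depending only on $q$ and $N$. Every ball of $\Eq$ is thus covered by $R$ balls of half the radius, and the dimension is at most $\log_2R$.

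(b) Choose $\beta\in(0,1/2)$ with $A:=2/(1-2\beta)<\Lambda L$. Let $m$ be a power of $2$, and let $v_1,\dots,v_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix. Distinct rows satisfy $\|v_a-v_b\|_\infty=2$ and $\|v_a-v_b\|_1=m$. Let
\[
E:=\Big\{\sum_{i\geq0}\beta^iv_{a_i}\;:\;a_i\in\{1,\dots,m\}\Big\}.
\]
If the sequences defining $t,t'\in E$ first differ at the index $i$, then
\[
\frac{1-2\beta}{1-\beta}\,\beta^i\leq\frac1m\|t-t'\|_1\leq\|t-t'\|_\infty\leq\frac2{1-\beta}\,\beta^i .
\]
So $E$ is $A$-spread. It is a self-similar set made of $m$ disjoint copies of itself with ratio $\beta$, and has dimension $\log m/\log(1/\beta)$. By Theorem~\ref{realise}, some interaction of strength at most $L$ has a set of equilibria of at least this dimension. It remains to let $m\to\infty$.
\end{proof}

\end{document}
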